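\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Xbar}{\overline{X}}
\newcommand{\Xhat}{\widehat{X}}
\newcommand{\Xtil}{\widetilde{X}}
\newcommand{\pe}{\psi_{\mathrm{ev}}}
\newcommand{\po}{\psi_{\mathrm{od}}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\apx}{\mathrm{apx}}
\newcommand{\mix}{\mathrm{mix}}
\newcommand{\skw}{\mathrm{skw}}
\newcommand{\hrms}{\textnormal{\tiny HRMS}}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\erfc}{erfc}
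\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{Closed-form empirical Bernstein confidence\\ sequences without the linear term}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a closed-form confidence sequence (CS) for the average conditional mean of bounded observations whose halfwidth is at most $t^{-1}\sqrt{U_tL_t+L_t^2/2}$ at every $t\geq1$. Here $U_t$ is a constant plus the sum of squared prediction errors, and $L_t$ is the logarithmic factor of Robbins' Gaussian mixture. The linear term of Bernstein's inequality is removed by a skewness correction to the center, and it cannot be removed without moving the center. The CS has limiting width $\sigma$, which answers a question of Chugg and Ramdas, and it may be intersected with their CS at no cost. We also prove a nonasymptotic lower bound: at the default tuning, no CS that is as narrow as our optimized $(1-\alpha)$-CS can have error probability below $0.4\alpha$, however it is centered. The same formula holds in Hilbert spaces with unchanged constants, and for $d\times d$ matrices with $\alpha/d$ in place of $\alpha$.
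\end{abstract}

\section{Introduction}

Let $X_1,X_2,\dots$ take values in $[0,1]$, and write $\mu_t=t^{-1}\sum_{i\leq t}\E_{i-1}X_i$ for the average of their conditional means, which is free to drift. A sequence of intervals $(C_t)$ computed from the data is a $(1-\alpha)$-confidence sequence (CS)~\cite{darling,robbins} if
\begin{equation}
P(\mu_t\in C_t\text{ for every }t\geq1)\geq1-\alpha .
\end{equation}
An \emph{empirical Bernstein} CS does not assume that the variance is known. Its width is driven by the residuals $r_i=X_i-\Xhat_i$ of a sequence of predictions $\Xhat_i$.

The closed-form CSs available for this problem pay for the unknown variance in one of two ways. Howard et al.~\cite{hrms} use the squared residuals and add a term that is linear in $\log(1/\alpha)$, as in Bernstein's inequality. Chugg and Ramdas~\cite{cr} have no such term, but they need a burn-in period and they replace $r_i^2$ by the larger quantity $2\psi_E(|r_i|)$, where $\psi_E(x)=-\log(1-x)-x$. For iid data with mean $\mu$ and variance $\sigma^2$, their halfwidth times $\sqrt{t/\log t}$ tends to $\sqrt{2\E\psi_E(|X-\mu|)}$. The ratio of this limiting width to $\sigma$ is $1.24$ for a fair coin and is unbounded over Bernoulli laws. They leave open the construction of a closed form with limiting width $\sigma$.

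Both CSs are centered at the sample mean $\Xbar_t$. We show that neither price needs to be paid once the center is allowed to move slightly.

\paragraph{Main results.}
Fix $\kappa>0$, let $Z=\Phi(1/\kappa)-\Phi(-1/\kappa)$ with $\Phi$ the standard normal distribution function, and set
\begin{equation}
\label{eq:stats}
V_t=\sum_{i\leq t}r_i^2,\qquad T_t=\sum_{i\leq t}r_i^3,\qquad U_t=\kappa^{-2}+4+V_t,\qquad L_t=\log\frac{\kappa^2Z^2U_t}{\alpha^2}.
\end{equation}
Theorem~\ref{thm:main} gives a CS $C_t^\skw$, valid from $t=1$, whose center is $\Xbar_t$ plus an explicit multiple of $T_t$ and whose halfwidth is
\begin{equation}
\label{eq:headline}
W_t^\skw=\frac{\sqrt{U_tL_t}+\sqrt{(U_t+L_t)L_t}}{2t}\leq\frac1t\sqrt{U_tL_t+\tfrac12L_t^2}.
\end{equation}
Apart from the constants $4$ and $Z\leq 1$, the quantity $t^{-1}\sqrt{U_tL_t}$ is Robbins' Gaussian halfwidth with $V_t$ substituted for $t\sigma^2$. Ours exceeds it by a factor of at most $1+L_t/(4U_t)$ on every data sequence. A linear term would cost a factor $1+c\sqrt{L_t/U_t}$. Table~\ref{tab:widths} gives an example.

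Theorem~\ref{thm:lower} shows that little is left to gain. It concerns a version of our CS in which one scalar parameter is optimized, and it applies to all competing CSs, whether or not they are closed-form, centered at $\Xbar_t$, or built from supermartingales. For $\kappa=1/4$ and every $\alpha\leq1/2$, a competitor that is never wider than ours has error probability at least $0.4\alpha$. If its halfwidth is smaller by $1/t$, its error probability is at least $0.8\alpha$. Corollary~\ref{cor:constants} adds that the constant $1/2$ in~\eqref{eq:headline} is the best possible, and that centering at $\Xbar_t$ forces an extra term $L_t/(3t)$.

\begin{table}[t]
\centering\small
\begin{tabular}{l|c|cccc}
\emph{Closed-form CS}&$\sigma$ \emph{known?}&$t=10^2$&$10^3$&$10^4$&$10^5$\\\hline
$C_t^\hrms$~\cite{hrms}&no&28.1&73.3&217&679\\
$C_t^\apx$~\cite{cr}&no&19.9&60.9&211&730\\
$C_t^\skw$ (Thm~\ref{thm:main})&no&18.4&49.2&167&578\\
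Robbins' mixture~\cite{robbins}&yes&16.9&48.4&167&578
\end{tabular}
\caption{Halfwidth multiplied by $t$ for fair coin flips with $\Xhat_i\equiv1/2$, in which case all four widths are deterministic. We take $\alpha=0.05$ and the parameters recommended in~\cite{cr}: $\kappa=1/4$, $\eta=2$, $s=1.4$. The last row is $\sqrt{(\kappa^{-2}+t\sigma^2)\log((1+\kappa^2t\sigma^2)/\alpha^2)}$ with $\sigma=1/2$.}
\label{tab:widths}
\end{table}

The method is to split $\psi_E$ into its even and odd parts. Earlier closed forms bound the odd part by its worst case on each side of the interval. But the odd part is observable, and it moves the two endpoints in the same direction, so it need not enter the width at all.

\paragraph{Contributions.}
\begin{enumerate}
\item We strengthen the main theorem of~\cite{cr}. Our CS uses the squared residuals themselves, has no burn-in, has limiting width $\sigma$, and holds simultaneously with theirs.
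\item We determine the best width that can be guaranteed in terms of the magnitudes of the residuals, up to a small constant factor in $\alpha$.
\item We extend the CS to iterated logarithm rates, to Hilbert spaces and to matrices.
\end{enumerate}

\paragraph{Outline.}
Section~\ref{sec:nsm} introduces the splitting. Section~\ref{sec:mom} derives the CS, its asymptotic width and the lower bounds. Sections~\ref{sec:lil} and~\ref{sec:ext} contain the extensions. Appendix~\ref{app:related} discusses related work and the origin of the ideas we borrow, and Appendix~\ref{app:proofs} contains the longer proofs.

\subsection{State-of-the-art closed-form CSs}

In the form used in~\cite{cr}, the stitched CS of Howard et al.~\cite{hrms} with parameters $\eta,s>1$ is
\[
C_t^\hrms=\Big(\Xbar_t\pm\frac{k_1\sqrt{(V_t\vee1)H_t}+k_2H_t}{t}\Big),\qquad
H_t=s\log\log(\eta(V_t\vee1))+\log\frac{2\zeta(s)}{\alpha\log^s\eta},
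\]
where $k_1=(\eta^{1/4}+\eta^{-1/4})/\sqrt2$ and $k_2=(\sqrt\eta+1)/2$.

To state the result of Chugg and Ramdas, let $A_t=\kappa^{-2}+2\sum_{i\leq t}\psi_E(|r_i|)$. They first obtain the implicit CS
\begin{equation}
\label{eq:cmix}
C_t^\mix=\Big\{m:\int_{-1}^1e^{\xi t(\Xbar_t-m)-\xi^2A_t/2}\dd\xi<\frac{\kappa Z\sqrt{2\pi}}{\alpha}\Big\}.
\end{equation}
Their Theorem 3.3 is proved by showing that $C_t^\mix$ is contained in
\begin{equation}
\label{eq:capx}
C_t^\apx=\Bigg(\Xbar_t\pm\frac1t\sqrt{A_t\log\frac{\kappa^2Z^2A_t}{\alpha^2(1-e^{-A_t/8})^2}}\Bigg)
\quad\text{whenever}\quad e^{A_t/8}-\frac12\geq\frac{\kappa Z\sqrt{A_t}}{\alpha}.
\end{equation}
We use this inclusion only for $\kappa\leq1$.\footnote{Its proof needs $\erfc(x)+\erfc(3x)\leq e^{-x^2}$ at $x^2=A_t/8$, which holds when $A_t\geq1$.} The closed-form CS of Waudby-Smith and Ramdas~\cite{wsr} requires a constant conditional mean, and~\cite{cr} shows that it is asymptotically wider than $C_t^\apx$.

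\subsection{Notation and conventions}

The observations are adapted to a filtration $(\mathcal F_t)$, and $\E_t$ is expectation given $\mathcal F_t$. Each prediction $\Xhat_t\in[0,1]$ is $\mathcal F_{t-1}$-measurable, so $|r_t|\leq1$. We write
\[
\Delta_t=t(\Xbar_t-\mu_t)=\sum_{i\leq t}(r_i-\E_{i-1}r_i),
\]
and we keep the notation~\eqref{eq:stats} throughout, with $U_0=\kappa^{-2}+4$. Ville's inequality says that a nonnegative supermartingale started at $1$ ever reaches $1/\alpha$ with probability at most $\alpha$. For random sequences, $f_t\sim g_t$ means that $f_t/g_t\to1$ almost surely.

\section{Splitting the empirical Bernstein supermartingale}
\label{sec:nsm}

For $\xi\in(-1,1)$, consider
\begin{equation}
\label{eq:B}
B_t(\xi)=\prod_{i\leq t}(1+\xi r_i)e^{-\xi\E_{i-1}r_i}=\exp\Big\{\xi\Delta_t-\sum_{i\leq t}\psi_E(-\xi r_i)\Big\}.
\end{equation}
This is a nonnegative supermartingale because $(1+x)e^{-x}\leq1$. It is implicit in the proof of~\cite[Theorem 4]{hrms}, and Mineiro~\cite{mineiro} uses it directly. The two earlier closed forms come from bounding $\psi_E(-\xi r)$ by $r^2\psi_E(|\xi|)$, which is Fan's inequality~\cite{fan}, or by $\xi^2\psi_E(|r|)$, which is its modification in~\cite{cr}. Each bound discards the sign of $r$.

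We keep the sign by writing $\psi_E=\pe+\po$, where
\begin{equation}
\pe(x)=-\tfrac12\log(1-x^2),\qquad \po(x)=\artanh(x)-x
\end{equation}
are the even and odd parts of $\psi_E$ on $(-1,1)$. The power series of $\pe$ gives
\begin{equation}
\label{eq:pe}
\pe(x)\geq x^2/2,\qquad \pe''(x)\geq1,\qquad \pe(cx)\leq c^2\pe(x)\quad\text{for }|c|\leq1 .
\end{equation}
The next inequality retains the sign through a single extra moment.

\begin{lemma}[Cubic Fan inequality]
\label{lem:cubic}
For $\xi\in(-1,1)$ and $r\in[-1,1]$,
\[
\psi_E(-\xi r)\leq r^2\pe(\xi)-r^3\po(\xi).
\]
\end{lemma}
\begin{proof}
We have $\psi_E(-\xi r)=r^2q(r)$ with $q(r)=\xi^2\int_0^1s(1+s\xi r)^{-1}\dd s$. The function $q$ is convex on $[-1,1]$, and $q(\pm1)=\pe(\xi)\mp\po(\xi)$. It therefore lies below the chord $\pe(\xi)-r\po(\xi)$.
\end{proof}

Replacing $-r^3\po(\xi)$ by $r^2\po(|\xi|)$ recovers Fan's inequality on this range. Without that step we get $B_t(\xi)\geq\exp\{\xi\Delta_t+T_t\po(\xi)-V_t\pe(\xi)\}$. The first two terms of the exponent change sign together with $\xi$. So if we use $\xi$ for one endpoint and $-\xi$ for the other, $T_t$ affects only the center.

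\section{A skew-corrected CS via the method of mixtures}
\label{sec:mom}

We mix with the same truncated Gaussian as Chugg and Ramdas:
\begin{equation}
M_t=\frac1{\kappa Z\sqrt{2\pi}}\int_{-1}^1B_t(\xi)e^{-\xi^2/(2\kappa^2)}\dd\xi .
\end{equation}
By Fubini's theorem and Ville's inequality, the event $\mathcal E=\{M_t<1/\alpha\text{ for all }t\}$ has probability at least $1-\alpha$. The integrand is no longer Gaussian, so we need a nonasymptotic form of Laplace's approximation. We state it for a general measure $\nu$ in order to reuse it in Section~\ref{sec:ext}.

\begin{lemma}
\label{lem:laplace}
Let $\nu$ be a finite measure on $[-1,1]$, let $\Delta\in\R$, $T=\int r^3\dd\nu$ and $U\geq\kappa^{-2}+4+\int r^2\dd\nu$, and put
\[
f(\xi)=\xi\Delta-\int\psi_E(-\xi r)\,\nu(\mathrm dr)-\frac{\xi^2}{2\kappa^2}.
\]
Then, for every $\xi\in(-1,1)$,
\begin{equation}
\label{eq:laplace}
f(\xi)+\frac{\xi T}{U}\leq\log\Bigg(\sqrt{\frac U{2\pi}}\int_{-1}^1e^{f(z)}\dd z\Bigg)+4\pe(\xi).
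\end{equation}
\end{lemma}

The proof is in Appendix~\ref{proof:laplace}. The case $\nu=0$, $\Delta=\xi=0$ gives $\kappa Z\sqrt{U_0}\geq1$, so that $L_t\geq2\log(1/\alpha)>0$.

\begin{proposition}
\label{prop:all}
Let $K_t(\xi)=\xi^2/(2\kappa^2)+4\pe(\xi)+\sum_{i\leq t}\pe(\xi r_i)$. On $\mathcal E$, for all $t\geq1$ and all $\xi\in(0,1)$,
\begin{equation}
\label{eq:all}
\Bigg|\Xbar_t+\frac{T_t}{tU_t}+\frac1{t\xi}\sum_{i\leq t}\po(\xi r_i)-\mu_t\Bigg|\leq\frac{L_t/2+K_t(\xi)}{t\xi}.
\end{equation}
\end{proposition}
\begin{proof}
Take $\nu=\sum_{i\leq t}\delta_{r_i}$, $\Delta=\Delta_t$ and $U=U_t$ in Lemma~\ref{lem:laplace}. Then $\int e^f=\kappa Z\sqrt{2\pi}M_t$, so on $\mathcal E$ the logarithm in~\eqref{eq:laplace} is less than $L_t/2$. Substitute $\psi_E(-\xi r)=\pe(\xi r)-\po(\xi r)$ and apply~\eqref{eq:laplace} at $\xi$ and at $-\xi$.
\end{proof}

Since~\eqref{eq:all} holds for all $\xi$ at once, we may choose $\xi$ after seeing the data. The best choice gives a $(1-\alpha)$-CS with halfwidth
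\begin{equation}
W_t^*=\min_{0<\xi<1}\frac{L_t/2+K_t(\xi)}{t\xi}.
\end{equation}
Like the halfwidths of $C_t^\hrms$ and $C_t^\apx$, this depends only on the magnitudes of the residuals.

\subsection{Closed-form approximation}

Lemma~\ref{lem:cubic} and an explicit choice of $\xi$ turn Proposition~\ref{prop:all} into a formula in three running sums.

\begin{theorem}
\label{thm:main}
Let $(X_t)$ be adapted and $(\Xhat_t)$ predictable, both with values in $[0,1]$. Fix $\kappa>0$ and $\alpha\in(0,1)$, define $T_t,U_t,L_t$ by~\eqref{eq:stats}, and set $\xi_t=\sqrt{L_t/(U_t+L_t)}$. Let
\begin{equation}
\label{eq:main}
\Xtil_t=\Xbar_t+\frac{T_t}{t}\Big(\frac{\artanh\xi_t}{\xi_t}-1+\frac1{U_t}\Big),\qquad
W_t^\skw=\frac{\sqrt{U_tL_t}+\sqrt{(U_t+L_t)L_t}}{2t}.
\end{equation}
Then $C_t^\skw=[\Xtil_t\pm W_t^\skw]$, $t\geq1$, is a $(1-\alpha)$-CS for $\mu_t$. It remains one when intersected with $C_t^\mix$. In particular, for $\kappa\leq1$ it may be intersected with $C_t^\apx$ at every time at which the condition in~\eqref{eq:capx} holds.
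\end{theorem}

The proof is in Appendix~\ref{proof:main}. The intersection with $C_t^\apx$ is still in closed form and is never wider than $C_t^\apx$. It is useful when the residuals are very small, since $C_t^\apx$ can then be the narrower of the two.

Optimizing $\xi$ in the same proof gives a $(1-\alpha)$-CS with halfwidth
\[
W_t^\circ=\min_{0<\xi<1}\frac{L_t/2+U_t\pe(\xi)}{t\xi}\geq W_t^*.
\]
Appendix~\ref{proof:main} also shows that
\begin{equation}
\label{eq:sandwich}
\sqrt{U_tL_t+\tfrac14L_t^2}\leq tW_t^\circ\leq tW_t^\skw\leq\sqrt{U_tL_t+\tfrac12L_t^2}.
\end{equation}
With $x=L_t/U_t$, it follows that $W_t^\skw/W_t^\circ\leq(1+\sqrt{1+x})/\sqrt{4+x}$. This bound never exceeds $2/\sqrt3$, and it tends to $1$ both as $x\to0$ and as $x\to\infty$.

\subsection{Asymptotic width}

\begin{lemma}
\label{lem:width}
We always have $|\Xtil_t-\Xbar_t|\leq(L_t/3+1)/t$. Suppose moreover that, almost surely,
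\[
\frac1t\sum_{i\leq t}\Var_{i-1}(X_i)\to\sigma^2>0\qquad\text{and}\qquad\frac1t\sum_{i\leq t}(\E_{i-1}X_i-\Xhat_i)^2\to0 .
\]
Then $V_t\sim\sigma^2t$ and $W_t^\skw\sim\sigma\sqrt{\log(t)/t}$.
\end{lemma}
\begin{proof}
The first claim follows from $|T_t|\leq U_t$ and $0\leq\po(\xi_t)/\xi_t\leq\xi_t^2/(3(1-\xi_t^2))=L_t/(3U_t)$. For the second, $V_t-\sum_{i\leq t}\E_{i-1}r_i^2$ is a martingale with bounded increments, so it is $o(t)$ almost surely. Also $\E_{i-1}r_i^2=\Var_{i-1}(X_i)+(\E_{i-1}X_i-\Xhat_i)^2$. Hence $U_t\sim V_t\sim\sigma^2t$ and $L_t\sim\log t$.
\end{proof}

The hypotheses hold for nonconstant iid data with $\Xhat_t=t^{-1}(1/2+\sum_{i<t}X_i)$, which answers the question in~\cite[Section 6]{cr}. They also allow any drift that the predictions can follow. If centering at the sample mean is required, then $[\Xbar_t\pm(W_t^\skw+(L_t/3+1)/t)]$ is a closed-form CS with the same limiting width.

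\subsection{Optimality}

In this subsection the filtration is generated by the data, and the predictions are fixed functions of past observations. A competing CS is any sequence of intervals whose centers and halfwidths are measurable functions of the data. Its \emph{error} is the supremum of $P(\exists t:\mu_t\notin C_t)$ over all laws $P$ on $[0,1]^\infty$.

Say that the predictions \emph{leave room} for a number $b$ if, along every data sequence, $\Xhat_i+b\in[0,1]$ for infinitely many $i$. Predictions that alternate between $0$ and $1$ leave room for every $b\in[-1,1]$. Any predictions confined to $[a,1-a]$, such as a clipped running mean, leave room for every $b\in[-a,a]$.

\begin{theorem}
\label{thm:lower}
Fix $\kappa>0$ and $\alpha\leq1/2$, and put $\Theta=Z\sqrt{1+8\kappa^2}$. Let $a_1,a_2,\ldots\in(0,1]$ satisfy $\sum_ja_j^2=\infty$, and suppose that the predictions leave room for every $\pm a_j$. Let $\mathcal X$ be the set of finite data sequences whose nonzero residuals are, in order, $a_1,-a_1,\dots,a_k,-a_k$ for some $k\geq1$.
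\begin{enumerate}
\item[(i)] A CS with halfwidth at most $W_t^*$ on $\mathcal X$ has error at least $\alpha/(2\Theta)$.
\item[(ii)] A CS with halfwidth at most $W_t^*-1/t$ on $\mathcal X$ has error at least $\alpha/\Theta$.
\end{enumerate}
If $a_j\equiv1$, both statements also hold with $W_t^\circ$ in place of $W_t^*$.
\end{theorem}

The proof is in Appendix~\ref{proof:lower}. We have $\Theta<1.23$ at $\kappa=1/4$, and $\Theta\to1$ as $\kappa\to0$. Up to these constants in $\alpha$, then, $W_t^\circ$ cannot be improved as a guarantee in terms of $V_t$, and $W_t^*$ cannot be improved even by a CS designed for a single sequence of magnitudes $(a_j)$.

The same construction identifies the constants in Theorem~\ref{thm:main} and Lemma~\ref{lem:width}.

\begin{corollary}
\label{cor:constants}
Fix $\kappa>0$ and $c,C\geq0$, and let the predictions alternate between $0$ and $1$. Suppose that for every $\alpha$ there is a CS with error at most $\alpha$ whose halfwidth never exceeds
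\[
\frac{\sqrt{U_tL_t+CL_t^2}+cL_t}{t}.
\]
If $c=0$, then $C\geq1/2$. If these CSs are centered at $\Xbar_t$, then $c\geq1/3$, whatever the value of $C$.
\end{corollary}

The proof is in Appendix~\ref{proof:constants}.

\section{Iterated logarithm rates}
\label{sec:lil}

To obtain iterated logarithm rates we apply stitching~\cite{hrms} to the parameter $\kappa$. No linear term reappears.

\begin{corollary}
Let $\alpha\leq1/2$, and let $h:[0,\infty)\to[1,\infty)$ be nondecreasing with $\sum_{j\geq0}1/h(j)\leq1$. Set
\[
\Lambda_t=2\log\frac{h(\log(V_t+4))}{\alpha},\qquad j_t=0\vee\Big\lfloor\log\frac{V_t+4}{\Lambda_t}\Big\rfloor .
\]
At time $t$, report the interval~\eqref{eq:main} with $\kappa=e^{-j_t/2}$ and with $\alpha/h(j_t)$ in place of $\alpha$. This is a $(1-\alpha)$-CS. Its halfwidth is at most $t^{-1}(\bar U_t\bar L_t+\bar L_t^2/2)^{1/2}$, where
\[
\bar U_t=(1+1/\Lambda_t)(V_t+4)+1,\qquad \bar L_t=\Lambda_t+\log(1+e\Lambda_t).
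\]
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:main} for each integer $j\geq0$ and take a union bound. Since $\Lambda_t\geq1$, we have $j_t\leq\log(V_t+4)$ and $(V_t+4)/(e\Lambda_t)\leq e^{j_t}\leq1+(V_t+4)/\Lambda_t$. Together with $Z\leq1$, these give $U_t\leq\bar U_t$ and $L_t\leq\bar L_t$.
\end{proof}

Take $h(j)=3(j+2)\log^2(j+2)$. Under the hypotheses of Lemma~\ref{lem:width}, the bound is then asymptotic to $\sigma\sqrt{2\log\log(t)/t}$. The stitched CS of~\cite{cr} has $2\E\psi_E(|X-\mu|)$ in place of $\sigma^2$, and $C_t^\hrms$ reaches this constant only in the limit $\eta,s\downarrow1$.

\section{Extension to vectors and matrices}
\label{sec:ext}

The formula~\eqref{eq:main} carries over once $V_t$ and $T_t$ are interpreted correctly. In both parts below, $U_t=\kappa^{-2}+4+V_t$.

\begin{theorem}
\label{thm:ext}
Let $(X_t)$ be adapted and $(\Xhat_t)$ predictable. In each of the following settings, with probability at least $1-\alpha$,
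\[
\|\Xtil_t-\mu_t\|\leq W_t^\skw\quad\text{for all }t\geq1 .
\]
\begin{enumerate}
\item[(a)] Both sequences lie in a fixed set of diameter at most $1$ in a separable real Hilbert space, $V_t=\sum_{i\leq t}\|r_i\|^2$, $T_t=\sum_{i\leq t}\|r_i\|^2r_i$, and $L_t=\log(\kappa^2Z^2U_t/\alpha^2)$.
\item[(b)] Both sequences consist of symmetric $d\times d$ matrices with eigenvalues in $[0,1]$, $\|\cdot\|$ is the operator norm, $V_t=\|\sum_{i\leq t}r_i^2\|$, $T_t=\sum_{i\leq t}r_i^3$, and $L_t=\log(d^2\kappa^2Z^2U_t/\alpha^2)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{proof:ext}. Part (a) has exactly the scalar constants. In part (b), for iid matrices with mean $M$ and predictions converging to $M$, the law of large numbers gives limiting width $\|\E(X-M)^2\|^{1/2}$. The matrix CS of~\cite{cr} has limiting width $\|2\E\psi_E(|X-M|)\|^{1/2}$. Remark~\ref{rem:dim} shows that the dependence on $d$ is necessary.

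\section{Summary}

For bounded observations with a drifting mean, the linear term of an empirical Bernstein CS can be replaced by an observable shift of the center. What remains is Robbins' Gaussian width with a correction that enters in quadrature. The resulting CS is in closed form, starts at $t=1$, has limiting width $\sigma$, and extends to vectors and matrices.

Our lower bounds concern guarantees in terms of the magnitudes of the residuals, and the constants $1/2$ and $1/3$ are worst-case over the predictions. They do not exclude narrower intervals on skewed data, or under the assumption of a constant mean. It would be interesting to find a closed form that is optimal for every sequence of signed residuals.

{\small
\begin{thebibliography}{99}
\bibitem{anderson} T.~W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. \emph{Proc. Amer. Math. Soc.}, 6:170--176, 1955.
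\bibitem{audibert} J.-Y. Audibert, R.~Munos, and C.~Szepesv\'ari. Exploration--exploitation tradeoff using variance estimates in multi-armed bandits. \emph{Theoret. Comput. Sci.}, 410:1876--1902, 2009.
\bibitem{catoni} O.~Catoni. Challenging the empirical mean and empirical variance: a deviation study. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 48:1148--1185, 2012.
\bibitem{cr} B.~Chugg and A.~Ramdas. Closed-form empirical Bernstein confidence sequences for scalars and matrices. arXiv:2512.21300, 2025.
\bibitem{darling} D.~A. Darling and H.~Robbins. Confidence sequences for mean, variance, and median. \emph{Proc. Natl. Acad. Sci.}, 58:66--68, 1967.
\bibitem{fan} X.~Fan, I.~Grama, and Q.~Liu. Exponential inequalities for martingales with applications. \emph{Electron. J. Probab.}, 20:1--22, 2015.
\bibitem{hall} P.~Hall. On the removal of skewness by transformation. \emph{J. R. Stat. Soc. B}, 54:221--228, 1992.
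\bibitem{hrms} S.~R. Howard, A.~Ramdas, J.~McAuliffe, and J.~Sekhon. Time-uniform, nonparametric, nonasymptotic confidence sequences. \emph{Ann. Statist.}, 49:1055--1080, 2021.
\bibitem{johnson} N.~J. Johnson. Modified $t$ tests and confidence intervals for asymmetrical populations. \emph{J. Amer. Statist. Assoc.}, 73:536--544, 1978.
\bibitem{lieb} E.~H. Lieb. Convex trace functions and the Wigner--Yanase--Dyson conjecture. \emph{Adv. Math.}, 11:267--288, 1973.
\bibitem{banach} D.~Martinez-Taboada and A.~Ramdas. Empirical Bernstein in smooth Banach spaces. \emph{Ann. Appl. Probab.}, 2025.
\bibitem{intrinsic} D.~Martinez-Taboada and A.~Ramdas. Intrinsic-dimension empirical Bernstein inequalities for bounded self-adjoint operators. arXiv:2605.15278, 2026.
\bibitem{ge} D.~Martinez-Taboada and A.~Ramdas. Gaussian-efficient testing by betting on the mean of bounded data. arXiv:2608.21694, 2026.
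\bibitem{maurer} A.~Maurer and M.~Pontil. Empirical Bernstein bounds and sample variance penalization. \emph{Conference on Learning Theory}, 2009.
\bibitem{mineiro} P.~Mineiro. A lower confidence sequence for the changing mean of non-negative right heavy-tailed observations with bounded mean. arXiv:2210.11133, 2022.
\bibitem{orabona} F.~Orabona. From betting to empirical Bernstein LIL. arXiv:2605.22124, 2026.
\bibitem{oj} F.~Orabona and K.-S. Jun. Tight concentrations and confidence sequences from the regret of universal portfolio. \emph{IEEE Trans. Inform. Theory}, 70:436--455, 2024.
\bibitem{pinelis} I.~Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.}, 22:1679--1706, 1994.
\bibitem{robbins} H.~Robbins. Statistical methods related to the law of the iterated logarithm. \emph{Ann. Math. Statist.}, 41:1397--1409, 1970.
\bibitem{rubin} D.~B. Rubin. The Bayesian bootstrap. \emph{Ann. Statist.}, 9:130--134, 1981.
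\bibitem{ryu} J.~J. Ryu and A.~Bhatt. On confidence sequences for bounded random processes via universal gambling strategies. \emph{IEEE Trans. Inform. Theory}, 70, 2024.
\bibitem{siegmund} D.~Siegmund. \emph{Sequential Analysis: Tests and Confidence Intervals}. Springer, 1985.
\bibitem{storopoli} J.~Storopoli. Sharp tail bounds for adapted sums in terms of their compensators. arXiv:2612.33035, 2026.
\bibitem{tropp} J.~A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 12:389--434, 2012.
\bibitem{wang} H.~Wang and A.~Ramdas. Sharp matrix empirical Bernstein inequalities. arXiv:2411.09516, 2024.
\bibitem{wsr} I.~Waudby-Smith and A.~Ramdas. Estimating means of bounded random variables by betting. \emph{J. R. Stat. Soc. B}, 86:1--27, 2024.
\end{thebibliography}
}

\appendix

\section{Related Work}
\label{app:related}

Fixed-time empirical Bernstein bounds go back to~\cite{audibert,maurer}. At a fixed time and for a constant mean, betting intervals now attain the width given by the central limit theorem~\cite{ge}. Among CSs for a drifting mean, the gamma-exponential mixture of~\cite{hrms} already has limiting width $\sigma$. It must be inverted numerically, and it is centered at $\Xbar_t$.

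Implicit betting CSs, for a constant mean~\cite{wsr,oj} or a drifting one~\cite{mineiro}, are asymmetric and respond to skewness automatically. Our intervals are explicit outer bounds on a set of this kind, and we claim no novelty for the supermartingale~\eqref{eq:B}. What we believe to be new is the width guarantee with no linear term, its closed form, and the matching lower bound.

Several ingredients have precedents. The truncated Gaussian mixture is taken from~\cite{cr}. Lemma~\ref{lem:laplace} is a regret bound for a mixture of bets, and such bounds are used in~\cite{oj,orabona} to derive empirical Bernstein and iterated logarithm inequalities. Ryu and Bhatt~\cite{ryu} bound log-wealth from below using finitely many moments, as Lemma~\ref{lem:cubic} does. Shifting an interval by a multiple of the sample skewness is a classical asymptotic device~\cite{johnson,hall}. The center in~\eqref{eq:all} resembles Catoni's estimator~\cite{catoni}, although $\artanh$ enlarges big residuals where Catoni's influence function shrinks them.

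The extensions use the hyperbolic cosine potential of Pinelis~\cite{pinelis} and Tropp's application of Lieb's theorem~\cite{tropp}. Empirical Bernstein bounds for vectors and operators appear in~\cite{banach,wang,intrinsic}.

In the lower bound, the exponential weights are reminiscent of the Bayesian bootstrap~\cite{rubin}, and the likelihood ratio identity is standard in sequential analysis~\cite{siegmund}. Rare Bernoulli events are also the extremal case in Storopoli's sharp bounds for adapted counts~\cite{storopoli}.

\section{Omitted Proofs}
\label{app:proofs}

Log-convexity of the gamma function gives $\Gamma(n+3/2)^2\leq(n+1)\Gamma(n+1)^2$. Hence, for real $n\geq0$,
\begin{equation}
\label{eq:beta}
\int_{-1}^1(1-z^2)^n\dd z=\frac{\sqrt\pi\,\Gamma(n+1)}{\Gamma(n+3/2)}\geq\sqrt{\frac{\pi}{n+1}} .
\end{equation}

\subsection{Proof of Lemma~\ref{lem:laplace}}
\label{proof:laplace}

Fix $\xi$, and set
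\[
m=\frac1{1-|\xi|},\qquad \tilde r=\frac r{1+\xi r},\qquad H=\kappa^{-2}+\int\tilde r^2\,\nu(\mathrm dr).
\]
Note that $|\tilde r|\leq m$. For $|u|<1/m$, both $\xi+u$ and $\xi-u$ lie in $(-1,1)$. Since $\psi_E(-\xi r)=\xi r-\log(1+\xi r)$,
\[
\frac{f(\xi+u)+f(\xi-u)}2-f(\xi)=-\int\pe(u\tilde r)\,\nu(\mathrm dr)-\frac{u^2}{2\kappa^2}\geq-\frac H{m^2}\pe(mu),
\]
where the inequality is~\eqref{eq:pe}. By the AM--GM inequality and~\eqref{eq:beta},
\begin{align}
\int_{-1}^1e^{f(z)}\dd z&\geq\int_{-1/m}^{1/m}\frac{e^{f(\xi+u)}+e^{f(\xi-u)}}2\dd u\notag\\
&\geq\frac{e^{f(\xi)}}m\int_{-1}^1(1-z^2)^{H/(2m^2)}\dd z
\geq e^{f(\xi)}\sqrt{\frac{2\pi}{H+2m^2}}.\label{eq:lap1}
\end{align}

It remains to bound $H+2m^2$. The map $r\mapsto(1+\xi r)^{-2}$ is convex on $[-1,1]$, so it lies below its chord. This gives the first of the following bounds, and the other two are immediate:
\[
\frac1{(1+\xi r)^2}\leq\frac{1+\xi^2-2\xi r}{(1-\xi^2)^2},\qquad
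1\leq\frac{1+\xi^2}{(1-\xi^2)^2},\qquad
m^2=\frac{(1+|\xi|)^2}{(1-\xi^2)^2}\leq\frac{2(1+\xi^2)}{(1-\xi^2)^2}.
\]
Therefore $H+2m^2\leq U(1+\xi^2-2\xi T/U)/(1-\xi^2)^2$. Using $\log(1+y)\leq y$,
\[
\tfrac12\log(H+2m^2)\leq\tfrac12\log U+\frac{\xi^2}2-\frac{\xi T}U+2\pe(\xi)\leq\tfrac12\log U-\frac{\xi T}U+4\pe(\xi).
\]
Taking logarithms in~\eqref{eq:lap1} finishes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:main}}
\label{proof:main}

We first prove a deterministic statement. Let $\nu,\Delta,T,U,f$ be as in Lemma~\ref{lem:laplace}, put $L=\log(\kappa^2Z^2U/\alpha^2)$, and suppose that
\begin{equation}
\label{eq:hyp}
\int_{-1}^1e^{f(z)}\dd z<\frac{\kappa Z\sqrt{2\pi}}\alpha .
\end{equation}
Lemma~\ref{lem:cubic} and $\xi^2/2\leq\pe(\xi)$ give $f(\xi)\geq\xi\Delta+T\po(\xi)-(U-4)\pe(\xi)$. Insert this in~\eqref{eq:laplace} at $\xi$ and at $-\xi$. For every $\xi\in(0,1)$ we obtain
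\begin{equation}
\label{eq:det}
\Big|\Delta+T\Big(\frac{\po(\xi)}\xi+\frac1U\Big)\Big|\leq\frac{L/2+U\pe(\xi)}\xi .
\end{equation}
Let $x=L/U$ and choose $\xi^2=x/(1+x)$. Then $2\pe(\xi)=\log(1+x)\leq x/\sqrt{1+x}$, so the right side of~\eqref{eq:det} is at most
\begin{equation}
\label{eq:det2}
\frac U2\Big(x+\frac x{\sqrt{1+x}}\Big)\sqrt{\frac{1+x}x}=\frac{\sqrt{(U+L)L}+\sqrt{UL}}2 .
\end{equation}

On $\mathcal E$, condition~\eqref{eq:hyp} holds for every $t$ with $\nu=\sum_{i\leq t}\delta_{r_i}$, $\Delta=\Delta_t$ and $U=U_t$. The left side of~\eqref{eq:det} at $\xi_t$ is $t|\Xtil_t-\mu_t|$, so $\mu_t\in C_t^\skw$ for all $t$.

Next, the power series of $\psi_E$ gives $\psi_E(-\xi r)\leq\xi^2\psi_E(|r|)$, and so $\xi\Delta_t-\xi^2A_t/2\leq f(\xi)$. Thus~\eqref{eq:hyp} also implies $\mu_t\in C_t^\mix$. This proves the theorem.\qed

\medskip
We now verify~\eqref{eq:sandwich}. The middle inequality is~\eqref{eq:det2}, and the last one is concavity of the square root. For the first, let $\xi$ minimize the right side of~\eqref{eq:det}, and put $y=\xi^2/(1-\xi^2)$ and $l=\log(1+y)$. The first-order condition reads $x=2y-l$, and the minimum equals $U\pe'(\xi)=U\sqrt{y(1+y)}$. Finally,
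\[
y(1+y)-x-\frac{x^2}4=le^l-e^l+1-\frac{l^2}4\geq0,
\]
because $le^l-e^l+1=\int_0^lse^s\dd s\geq l^2/2$.

\subsection{Proof of Theorem~\ref{thm:lower}}
\label{proof:lower}

The idea is to let each residual arrive after a long wait at an unknown rate. The data then say almost nothing about how much conditional mean accumulated during the wait. Below, $E,E_1,E_2,\dots$ are independent standard exponential variables.

\begin{lemma}
\label{lem:mult}
Let $b_1,\dots,b_n$ be nonzero numbers for which the predictions leave room, and let $g_1,\dots,g_n\in[0,\infty]$. Suppose that a CS has error at most $\beta$, and has halfwidth at most $g_k/t$ whenever the nonzero residuals up to time $t$ are exactly $b_1,\dots,b_k$. Then
\[
1-\beta\leq\sup_{z\in\R^n}P\Bigg(\Big|z_k+\sum_{j\leq k}b_j(1-E_j)\Big|\leq g_k\text{ for all }k\leq n\Bigg).
\]
If the CS is centered at $\Xbar_t$, the inequality holds with $z=0$.
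\end{lemma}
\begin{proof}
For $p\in(0,1)^n$, define a law $P_p$ that runs through $n$ stages. During stage $j$, call time $i$ active if $\Xhat_i+b_j\in[0,1]$. At an active time, with probability $p_j$ set $X_i=\Xhat_i+b_j$ and end the stage. In every other case, and after the last stage, set $X_i=\Xhat_i$. Let $G_j$ be the number of active times in stage $j$, and let $\tau_j$ be the time at which it ends. The $G_j$ are independent geometric variables, the data are a function of $G=(G_1,\dots,G_n)$, and under $P_p$
\[
\Delta_{\tau_k}=\sum_{j\leq k}b_j(1-p_jG_j).
\]
Let $c_t$ be the center of the CS, and put $z_k(G)=\tau_k(c_{\tau_k}-\Xbar_{\tau_k})$. Coverage implies that, for every $p$,
\begin{equation}
\label{eq:cover}
1-\beta\leq P_p\Bigg(\Big|z_k(G)+\sum_{j\leq k}b_j(1-p_jG_j)\Big|\leq g_k\text{ for all }k\leq n\Bigg).
\end{equation}

Average~\eqref{eq:cover} over independent $p_j$ with density $\epsilon p^{\epsilon-1}$ on $(0,1)$, where $0<\epsilon\leq1$. Given $G$, the variables $p_jG_j$ are independent, with densities proportional to $y^\epsilon(1-y/G_j)^{G_j-1}$ on $(0,G_j)$. This function tends to $e^{-y}$ as $\epsilon\to0$ and $G_j\to\infty$, and it is at most $(1+y)e^{-y/2}$ when $G_j\geq2$. By dominated convergence, the corresponding law tends to that of $E$ in total variation.

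As $\epsilon\to0$, each $p_j\to0$ in probability, and hence each $G_j\to\infty$ in probability. So the expected total variation distance between the law of $(p_jG_j)_{j\leq n}$ given $G$ and the law of $(E_j)_{j\leq n}$ tends to zero. Conditioning on $G$ fixes $z(G)$, and the lemma follows. For a CS centered at $\Xbar_t$ we have $z(G)=0$.
\end{proof}

\paragraph{Step 1: reduction to a Laplace walk.}
Let $K^{(0)}(\xi)=\xi^2/(2\kappa^2)+4\pe(\xi)$ for the statements about $W_t^*$, and let $K^{(0)}=U_0\pe$ for those about $W_t^\circ$. Define
\begin{gather*}
K^{(k)}(\xi)=K^{(0)}(\xi)+2\sum_{j\leq k}\pe(\xi a_j),\qquad U^{(k)}=U_0+2\sum_{j\leq k}a_j^2,\\
L^{(k)}=\log\frac{\kappa^2Z^2U^{(k)}}{\alpha^2},\qquad w_k=\min_{0<\xi<1}\frac{L^{(k)}/2+K^{(k)}(\xi)}\xi .
\end{gather*}
On a sequence in $\mathcal X$ with $2k$ nonzero residuals, the competitor has halfwidth at most $g_k/t$, where $g_k=w_k$ in case (i) and $g_k=w_k-1$ in case (ii).

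By~\eqref{eq:pe}, $U^{(k)}\xi^2/2\leq K^{(k)}(\xi)\leq U^{(k)}\pe(\xi)$. The lower bound gives $w_k\geq\sqrt{U^{(k)}L^{(k)}}\geq\sqrt{8\log2}>1$. The upper bound and~\eqref{eq:sandwich} give $w_k=o(U^{(k)})$. Thus $(g_k)$ is positive, nondecreasing and $o(U^{(k)})$.

Apply Lemma~\ref{lem:mult} to $b=(a_1,-a_1,\dots,a_n,-a_n)$, with no constraint at the odd stages. At stage $2k$ the sum in the lemma is
\[
Y_k=\sum_{j\leq k}a_j(E_{2j}-E_{2j-1}),
\]
a walk with independent Laplace increments of scales $a_j$. Anderson's theorem~\cite{anderson} states that $P(Y+z\in D)\leq P(Y\in D)$ whenever $D$ is convex and symmetric and $Y$ has a symmetric density with convex superlevel sets. The density of $(Y_1,\dots,Y_n)$ is symmetric and log-concave, so the supremum in Lemma~\ref{lem:mult} is attained at $z=0$. Letting $n\to\infty$, the error of the competitor is at least $P(N<\infty)$, where
\[
N=\inf\{k\geq1:|Y_k|>g_k\}.
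\]

\paragraph{Step 2: an identity for the exit time.}
Fix $\xi$ with $0<|\xi|<1$. The process $e^{\xi Y_k}\prod_{j\leq k}(1-\xi^2a_j^2)$ is the likelihood ratio of an exponentially tilted law. Under that law the increments are independent. Their means have the sign of $\xi$ and magnitude at least $2|\xi|a_j^2$, and their variances are at most $4a_j^2/(1-\xi^2)^2$. Since $g_k=o(\sum_{j\leq k}a_j^2)$, Chebyshev's inequality shows that $N$ is almost surely finite under the tilted law. Hence the likelihood ratio at time $N$ has expectation one on $\{N<\infty\}$ under the original law.

On $\{N\geq k\}$ we have $|Y_{k-1}|\leq g_k$. Given $N=k$, memorylessness therefore shows that $|Y_k|-g_k$ is distributed as $a_kE$. By symmetry, the sign of $Y_k$ is uniform and independent of $|Y_k|$. Consequently
\begin{equation}
\label{eq:wald}
1=\sum_{k\geq1}P(N=k)\,\E\big[\cosh(\xi(g_k+a_kE))\big]\prod_{j\leq k}(1-\xi^2a_j^2).
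\end{equation}
Since $g_k>0$ and $a_k\leq1$, the expectation is at most
\[
\E\big[\cosh(\xi(g_k+E))\big]=\frac12\Big(\frac{e^{\xi g_k}}{1-\xi}+\frac{e^{-\xi g_k}}{1+\xi}\Big).
\]
Multiply~\eqref{eq:wald} by the even function $(1-\xi^2)e^{-K^{(0)}(\xi)}$ and integrate over $\xi$. This gives
\begin{equation}
\label{eq:int}
\int_{-1}^1(1-\xi^2)e^{-K^{(0)}(\xi)}\dd\xi\leq\sum_{k\geq1}P(N=k)\int_{-1}^1(1+\xi)e^{\xi g_k-K^{(k)}(\xi)}\dd\xi .
\end{equation}

\paragraph{Step 3: bounding the integrals.}
By $K^{(0)}\leq U_0\pe$ and~\eqref{eq:beta}, the left side of~\eqref{eq:int} is at least
\[
\int_{-1}^1(1-\xi^2)^{1+U_0/2}\dd\xi\geq\sqrt{\frac{2\pi}{U_0+4}}=\frac{\kappa\sqrt{2\pi}}{\sqrt{1+8\kappa^2}} .
\]
On the right side, consider the function $\xi\mapsto\xi w_k-K^{(k)}(\xi)$. It is at most $L^{(k)}/2$ by the definition of $w_k$. It tends to $-\infty$ at $\pm1$, and its second derivative is at most $-U^{(k)}$ by~\eqref{eq:pe}. Comparing it with a parabola at its maximum,
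\[
\int_{-1}^1e^{\xi w_k-K^{(k)}(\xi)}\dd\xi\leq e^{L^{(k)}/2}\sqrt{\frac{2\pi}{U^{(k)}}}=\frac{\kappa Z\sqrt{2\pi}}\alpha .
\]
In case (i), use $1+\xi\leq2$ in~\eqref{eq:int} to get $P(N<\infty)\geq\alpha/(2\Theta)$. In case (ii), use $(1+\xi)e^{\xi(w_k-1)}\leq e^{\xi w_k}$ to get $P(N<\infty)\geq\alpha/\Theta$.\qed

\subsection{Proof of Corollary~\ref{cor:constants}}
\label{proof:constants}

Fix $x>0$, let $k=\lfloor\log(1/\alpha)/x\rfloor$, and send $\alpha\to0$. When $V_t=2k$ we have $U_t\sim2k$ and $L_t\sim2kx$. The assumed bound on $t$ times the halfwidth is then $2k(s+o(1))$, where $s=\sqrt{x+Cx^2}+cx$. We apply Lemma~\ref{lem:mult} with $n=2k$ and a constraint at the last stage only. A star denotes the Legendre transform.

Suppose that $c=0$, and take $b=(1,-1,1,-1,\dots)$. By Anderson's theorem, $\alpha\geq P(Y_k>2k(s+o(1)))$. The increments of $Y_k$ are iid with cumulant generating function $2\pe$, so Cram\'er's theorem shows that this probability is $\exp\{-2k\pe^*(s)+o(k)\}$. Since $\alpha=e^{-kx+o(k)}$, we get $x\leq2\pe^*(s)$. As $x\to0$,
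\[
2\pe^*(s)=s^2-\tfrac12s^4+O(s^6)=x+(C-\tfrac12)x^2+O(x^3),
\]
which forces $C\geq1/2$.

Suppose instead that the CSs are centered at $\Xbar_t$, and take $b_j\equiv1$. Then $\alpha\geq P(\sum_{j\leq2k}(E_j-1)>2k(s+o(1)))$. The summands have cumulant generating function $\psi_E$, so the same argument gives
\[
x\leq2\psi_E^*(s)=2s-2\log(1+s)=x+2(c-\tfrac13)x^{3/2}+O(x^2).
\]
Letting $x\to0$ forces $c\geq1/3$.\qed

\subsection{Proof of Theorem~\ref{thm:ext}}
\label{proof:ext}

In each part we find a single event on which~\eqref{eq:hyp} holds for every time and every direction.

\paragraph{Part (a).}
Extend $\artanh$ and $\po$ to vectors radially, so that $\artanh(v)=\artanh(\|v\|)v/\|v\|$ and $\artanh(0)=0$. Let $F(y)=\cosh\|y\|$, which is convex and differentiable.

Let $\theta\in[-1,1]$ be the cosine of the angle between vectors $y$ and $z$. Since $s\mapsto\cosh\sqrt s$ is convex, $F(y+z)$ is a convex function of $\theta$ for fixed $\|y\|$ and $\|z\|$. Bounding it by its chord gives
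\[
F(y+z)\leq\cosh\|y\|\cosh\|z\|+\theta\sinh\|y\|\sinh\|z\| .
\]
Take $z=\artanh(v)$ with $\|v\|<1$, and divide by $\cosh\|z\|=e^{\pe(\|v\|)}$:
\begin{equation}
\label{eq:cosh}
F(y+\artanh(v))\,e^{-\pe(\|v\|)}\leq F(y)+\langle\nabla F(y),v\rangle .
\end{equation}
Define
\[
J_t(\xi)=\xi\Delta_t+\sum_{i\leq t}\po(\xi r_i),\qquad B_t(\xi)=F(J_t(\xi))\exp\Big\{-\sum_{i\leq t}\pe(\xi\|r_i\|)\Big\}.
\]
Then $J_t=y+\artanh(\xi r_t)$, where $y=J_{t-1}-\xi\E_{t-1}r_t$ is predictable. By~\eqref{eq:cosh} and convexity of $F$,
\[
\E_{t-1}\big[F(J_t)e^{-\pe(\xi\|r_t\|)}\big]\leq F(y)+\langle\nabla F(y),\xi\E_{t-1}r_t\rangle\leq F(J_{t-1}).
\]
So $B_t(\xi)$ is a nonnegative supermartingale started at $1$. With probability at least $1-\alpha$, its truncated Gaussian mixture $M_t$ stays below $1/\alpha$ for all $t$.

For a unit vector $u$, put $\theta_i=\langle u,r_i\rangle/\|r_i\|$, with $\theta_i=0$ if $r_i=0$. Take
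\[
\Delta=\langle u,\Delta_t\rangle,\qquad U=U_t,\qquad\nu=\sum_{i\leq t}\Big(\frac{1+\theta_i}2\delta_{\|r_i\|}+\frac{1-\theta_i}2\delta_{-\|r_i\|}\Big).
\]
Then $\int r^2\dd\nu=V_t$, $\int r^3\dd\nu=\langle u,T_t\rangle$, and
\[
f(\xi)=\langle u,J_t(\xi)\rangle-\sum_{i\leq t}\pe(\xi\|r_i\|)-\frac{\xi^2}{2\kappa^2}.
\]
Since $J_t$ is odd in $\xi$, the integral $\int e^f$ is unchanged when $e^{\langle u,J_t\rangle}$ is replaced by $\cosh\langle u,J_t\rangle$, which is at most $F(J_t)$. Hence $\int e^f\leq\kappa Z\sqrt{2\pi}M_t$, and~\eqref{eq:hyp} holds. Now~\eqref{eq:det} and~\eqref{eq:det2} give $|\langle u,\Xtil_t-\mu_t\rangle|\leq W_t^\skw$. Take the supremum over $u$.

\paragraph{Part (b).}
The residuals have eigenvalues in $[-1,1]$. Let $Q_t(\xi)=\xi\Delta_t-\sum_{i\leq t}\psi_E(-\xi r_i)$. Then $Q_t=D+\log(I+\xi r_t)$, where $D=Q_{t-1}-\xi\E_{t-1}r_t$ is predictable. Lieb's theorem~\cite{lieb} states that $A\mapsto\tr\exp(D+\log A)$ is concave on positive definite matrices for every symmetric $D$. By Jensen's inequality, the bound $\log(I+A)\preceq A$ and monotonicity of $\tr\exp$,
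\[
\E_{t-1}\tr e^{Q_t}\leq\tr\exp\{D+\log(I+\xi\E_{t-1}r_t)\}\leq\tr e^{Q_{t-1}} .
\]
So $d^{-1}\tr e^{Q_t(\xi)}$ is a nonnegative supermartingale started at $1$. With probability at least $1-\alpha$, its truncated Gaussian mixture stays below $1/\alpha$ for all $t$.

For a unit vector $u$, take $\Delta=u^\top\Delta_tu$ and $U=U_t$. Let $\nu$ be the sum of the spectral measures of $r_1,\dots,r_t$ at $u$, so that $\int\phi\dd\nu=\sum_{i\leq t}u^\top\phi(r_i)u$ for every function $\phi$. Then $\int r^2\dd\nu\leq V_t$, $\int r^3\dd\nu=u^\top T_tu$, and $f(\xi)=u^\top Q_t(\xi)u-\xi^2/(2\kappa^2)$. Since $e^{u^\top Qu}\leq\tr e^Q$, condition~\eqref{eq:hyp} holds with $\alpha/d$ in place of $\alpha$. Thus $|u^\top(\Xtil_t-\mu_t)u|\leq W_t^\skw$ for every $u$, which is the claim.\qed

\begin{remark}
\label{rem:dim}
The factor $d$ in part (b) is needed. Run the construction of Lemma~\ref{lem:mult} on diagonal matrices, with predictions alternating between $0$ and $I$. Let each round consist of two stages, with $b=1$ and $b=-1$, for each diagonal entry in turn. After $k$ rounds $V_t=2k$, and the limiting law of the diagonal of $\Delta_t$ is that of $d$ independent Laplace walks. An operator norm ball confines each diagonal entry to an interval of the same radius. The proof of Theorem~\ref{thm:lower} therefore shows that, for $\alpha\leq1/2$, any balls of radius $W_t^\circ$, computed with $\alpha/d$, have error at least $1-(1-\alpha/(2d\Theta))^d\geq1-e^{-\alpha/(2\Theta)}$.
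\end{remark}

\end{document}
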